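# Counterfactual Distributions under Latent Selection: The Mask Determines the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative methods for panel and tensor data learn the conditional distribution of missing control outcomes from complete control tensors. This presumes that treated and control units share one distribution, although factor models are used in causal work precisely because units select into treatment on their factors. We determine how well the counterfactual distribution can be learned when selection on the latent Tucker core is unknown. With $N$ masked treated tensors, core dimension $r$, noise level $\sigma$, and core regularity $\gamma\in[0,1]$, the minimax total variation risk is, up to logarithms,
$$\sigma^{\gamma}\,(1+N\sigma^{r+2\gamma})^{-\theta_*/2}.$$
The exponent $\theta_*$ is an explicit function of the treatment mask and the factor strength. For strong factors it tends to the smallest share of information about the core that the mask leaves observed. No overlap is required, and the lower bound holds even with unlimited control data. Under isotropic noise, estimating the loadings from $n$ tensors adds $\sqrt{p_{\max}/n}$, and for block masks no complete tensor is needed. We also obtain the minimax rate for target-attainment probabilities.

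## 1. Introduction

Whether an intervention reliably meets a target depends on the distribution of the outcomes that would have occurred without it. Kong, Li, Mao, and Wu (2026) pose this problem for tensor data. Each unit's control outcomes follow a Tucker factor model, treatment hides a fixed set of entries, and the goal is the joint law of the hidden entries given the visible ones. They train a masked diffusion model on $n$ complete tensors. For an early-stopped version of the target, their total variation bound has leading term $n^{-5/\{6(r+5)\}}$, up to logarithms.

That guarantee requires the training tensors to have the same distribution as the treated units' control outcomes. Randomization provides this. In observational panels, however, the latent factors are the confounders. When units select on the core, control tensors reveal the loadings and the noise, but they do not reveal the distribution of the core among the treated. Only the treated tensors carry that information, and they are always masked.

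Two familiar rates suggest different answers. Posterior means in Gaussian mixtures can be learned at nearly the parametric rate, while the mixing density can be learned only at a logarithmic rate. We show that the counterfactual distribution follows neither. Its minimax rate is polynomial, and the treatment design sets the exponent.

Let $V$ and $V_{\mathcal C}$ be the error covariances of the least-squares estimates of a unit's core from all entries and from the observed entries. The *observed information share* $\theta$ is the smallest eigenvalue of $VV_{\mathcal C}^{-1}$. The minimax exponent $\theta_*$ lies between $\theta$ and $\theta+O(\sigma)$, and we compute it exactly. Two designs that hide the same number of entries can have very different exponents. With a linear trend, strong factors, and half of the periods treated, the error decays like $N^{-1/4}$ under a switchback design and like $N^{-0.033}$ under simultaneous adoption.

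### 1.1. Contributions

First, we prove matching upper and lower bounds for the joint conditional distribution under latent selection (Theorem 3.3). They are uniform over tensor size and factor strength, allow correlated noise, and concern the target itself, without early stopping. They also show when learning the core distribution helps. If $N\le\sigma^{-(r+2\gamma)}$, the classical Gaussian predictive distribution is already minimax up to logarithms.

Second, we identify the exponent through an operator identity (Proposition 3.2). A single Hermite system describes the core at every noise level between $0$ and $V_{\mathcal C}$, including levels that do not commute with $V_{\mathcal C}$. The identity gives an explicit estimator and the least favorable selection rules. It also gives a counterfactual guarantee for any generative model of the core that fits the observed entries and obeys the same tail bound (Proposition 4.1).

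Third, we show that errors in the loadings and noise covariance enter additively and are not amplified by the extrapolation (Theorem 4.2). Under Tucker structure, the distribution of a block of entries can therefore be learned although that block is never observed in any tensor (Theorem 4.3).

Finally, we derive the sharp rate for target-attainment probabilities and a coverage bound for prediction intervals (Corollary 4.4). We also show that counterfactual probabilities remain estimable when assignment depends on the idiosyncratic shocks (Corollary 4.5).

### 1.2. Related Literature

*Causal panel methods.* Selection on latent factors is the standard setting for synthetic controls and causal matrix completion (Abadie et al. 2010, Bai and Ng 2021, Agarwal et al. 2026, Bordino et al. 2026). That work targets means and linear functionals. Bonhomme and Sauder (2011) and Arellano and Bonhomme (2012) identify distributions in short panels by deconvolution. Ishimaru (2026) identifies quantile effects under latent confounding, and Liu (2023) proves consistency of panel density forecasts. We supply the minimax rate and its dependence on the mask. The number $1-\theta$ is the largest fraction of missing information in the sense of Dempster et al. (1977).

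*Deconvolution and empirical Bayes.* The two benchmark rates above are in Saha and Guntuboyina (2020) and Fan (1991). Polynomial rates for deconvolving a Gaussian-smooth density are classical (Pensky and Vidakovic 1999, Lacour 2006), and our kernel estimator is of that type. The closest recent work is Kim and Sen (2026). They obtain polynomial rates for prior and posterior densities in one dimension at a fixed noise level, with optimal exponents for tails heavier than Gaussian. Our problem has a multivariate core, two noise covariances that need not commute, a noise level that may vanish, and unknown high-dimensional loadings. Hermite perturbations of a Gaussian prior come from Kim (2014), and the dilated Hermite basis for the observed channel is due to Polyanskiy and Wu (2021). We follow that basis through the intermediate noise levels.

*Diffusion models.* The model, the target, and the use of a precision-weighted core statistic come from Kong et al. (2026). Daras et al. (2024) train diffusion models to generate below the noise level of their data, and masking turns out to pose a problem of that kind in the core. Our generator is explicit, and we do not analyze neural score matching.

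*Organization.* Section 2 reduces the problem to the core. Section 3 establishes the minimax rate. Section 4 treats unknown loadings and inference, and Section 5 concludes. The Appendix contains the proofs.

*Notation.* We write $\phi_U$ for the $\mathcal N(0,U)$ density, $\phi=\phi_{I_r}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. Constants $c,C>0$ depend only on $r$, the number of modes $D$, and the constants $\kappa,K$ below. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ also hide powers of $\log(N/\sigma)$, and of $\log n$ where $n$ appears. Throughout, $N\ge3$ and $L=\log N$.

## 2. Masked Factor Models: Preliminaries

### 2.1. Latent Selection and the Counterfactual Target

A unit's control outcomes form a $p_1\times\cdots\times p_D$ tensor with $p$ entries, and $p_{\max}=\max_dp_d$. Its vectorization is
$$x=Af+e,\qquad f\in\mathbb R^r,\qquad e\sim\mathcal N(0,\Psi)\ \text{ independent of } f. \tag{2.1}$$
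In the Tucker model, $A=A_D\otimes\cdots\otimes A_1$ with $A_d^\top A_d=I_{r_d}$. The noise level is $\sigma=p^{-\beta/2}\in(0,1]$, where $\beta$ is the factor strength. Treatment hides a fixed set $\mathcal T$ of entries and leaves its complement $\mathcal C$ observed. Subscripts denote subvectors and submatrices. The Kronecker form of $A$ is used only in Theorem 4.3.

**Assumption 2.1 (Design and noise).** For a fixed $\kappa\ge2$, we have $\|A\|\le1$, $A_{\mathcal C}^\top A_{\mathcal C}\succeq\kappa^{-1}I$, and $\kappa^{-1}\sigma^2I\preceq\Psi\preceq\kappa\sigma^2I$.

**Assumption 2.2 (Selection on the core).** Treatment is independent of $e$ given $f$. For fixed $K\ge2$ and $\gamma\in[0,1]$, the density $g$ of $f$ among the treated belongs to
$$\mathcal G_\gamma=\{g:\ g\le K\phi,\quad \|g(\cdot+u)-g\|_1\le K|u|^\gamma\ \text{ for all }u\ne0\}.$$

The envelope $K\phi$ is a global version of the tail condition of Kong et al. (2026), with its scale normalized to one. It survives any selection rule: if the population density is at most $K_0\phi$ and a share $\pi$ is treated, then $g\le(K_0/\pi)\phi$. For $\gamma=0$ the second condition is vacuous. The case $\gamma=1$ still allows a hard threshold on a linear index of a Gaussian core, so overlap may fail. Outcomes under treatment are unrestricted and are not used.

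Let $P_g$ be the law of $x$ among the treated. We observe $N$ independent copies of $x_{\mathcal C}$. A *generator* $\Pi$ is a Markov kernel from $x_{\mathcal C}$ to $x_{\mathcal T}$, and its loss is
$$\ell(P,\Pi)=\mathbb E_{x_{\mathcal C}\sim P}\,\mathrm{TV}\{P(\cdot\mid x_{\mathcal C}),\Pi(\cdot\mid x_{\mathcal C})\}=\mathrm{TV}(P,\,P_{\mathcal C}\otimes\Pi).$$
The second expression gives
$$|\ell(P,\Pi)-\ell(P',\Pi)|\le2\,\mathrm{TV}(P,P'). \tag{2.2}$$

A rank condition on $A_{\mathcal C}$ is necessary when $A$ has full column rank. If $A_{\mathcal C}u=0$ for a unit vector $u$, the densities $\phi(f)\{1\pm\frac12\sin(u^\top f)\}$ produce the same observed data and different targets.

### 2.2. Reduction to the Core

Define
$$V=(A^\top\Psi^{-1}A)^{-1},\qquad Z=VA^\top\Psi^{-1}x,$$
$$V_{\mathcal C}=(A_{\mathcal C}^\top\Psi_{\mathcal{CC}}^{-1}A_{\mathcal C})^{-1},\qquad Y=V_{\mathcal C}A_{\mathcal C}^\top\Psi_{\mathcal{CC}}^{-1}x_{\mathcal C}.$$
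Assumption 2.1 implies
$$c\sigma^2I\preceq V\preceq V_{\mathcal C}\preceq C\sigma^2I. \tag{2.3}$$
The observed statistic $Y$ has density $q_g=g*\phi_{V_{\mathcal C}}$. The unobserved statistic $Z$ has density $v_g=g*\phi_V$.

Put $W=x-AZ$, $\zeta=Y-Z$, and $W_\circ=x_{\mathcal C}-A_{\mathcal C}Y$. For a density $v$, let $P[v]$ be the law of $AZ+W$ when $Z\sim v$ and $W\sim\mathcal N(0,\Psi-AVA^\top)$ are independent. For a function $v\ge0$, define the generator $\Pi_v$ in three steps.

1. Draw $\zeta$ from the law proportional to $v(Y-\zeta)\,\mathcal N(0,V_{\mathcal C}-V)(d\zeta)$. If this cannot be normalized, drop the factor $v$.
2. Draw $W$ from its Gaussian law given $(\zeta,W_\circ)$.
3. Return the $\mathcal T$-coordinates of $A(Y-\zeta)+W$.

The choice $v\equiv1$ gives the classical Gaussian predictive distribution $\Pi_1$.

**Lemma 2.3 (Core reduction).** We have $P_g=P[v_g]$, and $Y$ is sufficient for $g$ in $x_{\mathcal C}$. For every density $v$ and integrable $\widehat v$,
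$$\ell(P[v],\Pi_{\widehat v_+})\le2\|\widehat v-v\|_1 .$$
If $\|v(\cdot+u)-v\|_1\le K|u|^\gamma$ for all $u\neq0$, then $\ell(P[v],\Pi_1)\le C\sigma^\gamma$.

The task is therefore to estimate $g*\phi_V$ from samples of $g*\phi_{V_{\mathcal C}}$. Only the noise created by the mask has to be removed.

## 3. Learning the Counterfactual Distribution from Masked Tensors

In this section $A$ and $\Psi$ are known, as they would be with unlimited control data.

### 3.1. The Design Exponent

The observed information share is $\theta=\max\{t:tV_{\mathcal C}\preceq V\}$. Define the commuting matrices
$$R=I+V_{\mathcal C}-(V_{\mathcal C}^2+2V_{\mathcal C})^{1/2},\qquad S=\tfrac12(I-R^2),\qquad J=\{\tfrac12(I-R^4)\}^{1/2}.$$
For $0\preceq U\preceq V_{\mathcal C}$, let $M(U)=J(S+U)^{-1}J-R^2$. The *design exponent* is
$$\theta_*=\max\{t\in[0,1]:\ M(V)\preceq R^t\}. \tag{3.1}$$

**Proposition 3.1 (Size of the exponent).** We have $R=M(V_{\mathcal C})\preceq M(U)\preceq M(0)=I$ and
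$$\theta\le\theta_*\le\frac{\theta+C\sigma}{1+C\sigma}.$$
If $A^\top A=I$ and $\Psi=\sigma^2I$, then $\theta=\lambda_{\min}(A_{\mathcal C}^\top A_{\mathcal C})$ and
$$\theta_*=\frac1{\log(1/\rho)}\log\frac{1-\rho^2+2\sigma^2}{1-\rho^2-2\sigma^2\rho^2},\qquad \rho=\exp\{-\operatorname{arccosh}(1+\sigma^2/\theta)\}.$$

For example, $\theta=1/2$ gives $\theta_*\approx0.67$ at the weak-factor boundary $\sigma=1$, and $\theta_*\to1/2$ as $\sigma\to0$.

### 3.2. Hermite Structure of the Core

Rotate the core so that $R=\operatorname{diag}(\rho_1,\dots,\rho_r)$. For a multi-index $k$, write $\rho^{tk}=\prod_j\rho_j^{tk_j}$. The orthonormal Hermite basis $\{\psi_k\}$ of $L^2(\mathbb R^r)$ is defined by
$$\Xi_z(y):=\phi(y)^{1/2}e^{z^\top y-z^\top z/2}=\sum_k\psi_k(y)\frac{z^k}{\sqrt{k!}}.$$
For a matrix with $\|B\|\le1$, the rule $\Gamma(B)\Xi_z=\Xi_{Bz}$ defines a contraction on $L^2$. It satisfies $\Gamma(B_1B_2)=\Gamma(B_1)\Gamma(B_2)$ and $\Gamma(B)^*=\Gamma(B^\top)$ (Janson 1997, Chapter 4). In particular, $\Gamma(R^t)\psi_k=\rho^{tk}\psi_k$.

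For $0\preceq U\preceq V_{\mathcal C}$, set
$$\Lambda_U=M(U)^{-1/2}J(S+U)^{-1},\qquad Q_U=2(S+U)^{-1}-\Lambda_U^\top\Lambda_U,$$
$$(T_UF)(y)=\{\det M(U)\}^{1/4}\,e^{-y^\top Q_Uy/4}\,|\det\Lambda_U|^{1/2}F(\Lambda_Uy).$$
Finally, let
$$\nu_k=T_0\psi_k,\qquad \chi_k(y)=(\det R)^{-1/2}e^{y^\top(I+V_{\mathcal C})^{-1}y/2}\,(T_{V_{\mathcal C}}\psi_k)(y).$$

**Proposition 3.2 (One basis for all noise levels).** We have $Q_0=2I$ and
$$(I+V_{\mathcal C})^{-1}=Q_{V_{\mathcal C}}\preceq Q_U\preceq\Lambda_U^\top\Lambda_U.$$
For every $F=\sum_kF_k\psi_k\in L^2$, the function $\nu=T_0F$ satisfies
$$\nu*\phi_U=T_U\,\Gamma\{M(U)^{1/2}\}F. \tag{3.2}$$
Consequently,
$$\int\chi_k\,(\nu*\phi_{V_{\mathcal C}})=\rho^{k/2}F_k,\qquad \|\nu*\phi_V\|_1^2\le C\sum_k\rho^{\theta_*k}F_k^2. \tag{3.3}$$

Thus the $k$th component of the core density is damped by $\rho^{k/2}$ in the observed data, but it may be damped by only $\rho^{\theta_*k/2}$ in the target. A component that is just undetectable, with $\rho^k\approx1/N$, can move the target by about $N^{-\theta_*/2}$.

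### 3.3. Estimation and Generation

Let $N_e=N\sigma^{r+2\gamma}$. The generator is $\widehat\Pi=\Pi_{\widehat v_+}$, with $\widehat v$ chosen as follows.

(a) If $\sigma>1/L$, use the Hermite series
$$\widehat v=\sum_{k:\,\rho^k\ge1/N}\rho^{-k/2}\Big\{\frac1N\sum_{i=1}^N\chi_k(Y_i)\Big\}\,\nu_k*\phi_V .$$

(b) If $\sigma\le1/L$ and $N_e\ge1$, use $\widehat v=N^{-1}\sum_ih(\cdot-Y_i)$. The kernel $h$ has Fourier transform $\varpi(\omega)e^{\omega^\top(V_{\mathcal C}-V)\omega/2}$, where $\varpi(\omega)=\varpi_0(\omega^\top V_{\mathcal C}\omega-\log N_e)$. Here $\varpi_0$ is a fixed smooth function equal to one on $(-\infty,1]$ and zero on $[2,\infty)$.

(c) If $\sigma\le1/L$ and $N_e<1$, use $\widehat v\equiv1$.

### 3.4. The Minimax Rate

Define
$$\mathfrak R_N=\sigma^\gamma\,(1+N\sigma^{r+2\gamma})^{-\theta_*/2}.$$

**Theorem 3.3 (Minimax recovery under latent selection).** Under Assumptions 2.1 and 2.2,
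$$\sup_{g\in\mathcal G_\gamma}\mathbb E\,\ell(P_g,\widehat\Pi)=\widetilde{\mathcal O}(\mathfrak R_N).$$
If also $\theta\le1-1/\kappa$, then, with the infimum over all data-dependent generators,
$$\inf_{\Pi}\sup_{g\in\mathcal G_\gamma}\mathbb E\,\ell(P_g,\Pi)=\widetilde\Theta(\mathfrak R_N).$$
The lower bound holds already over those $g\in\mathcal G_\gamma$ with $1/2\le g/\phi\le3/2$.

The last statement shows that mild confounding incurs the full cost. Let the control units have the known core density $\phi$, and let half of the population be treated. The propensity $g/(g+\phi)$ then lies in $[1/3,3/5]$, and control data say nothing about $g$. Taking $N=3$ shows that a generator trained on control tensors alone has worst-case error at least of order $\sigma^\gamma$, up to logarithms, however many tensors it sees.

Without selection, complete tensors reveal $Z$ itself. The same estimator of $v_g$, with $V_{\mathcal C}$ replaced by $V$, then has exponent one. The price of selection is the change of exponent from $1$ to $\theta_*$.

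**Remark 3.4 (Design).** Let the noise be isotropic, let the time loadings span a constant and a linear trend, and hide half of many periods. Under simultaneous adoption, the observed Gram matrix of the time loadings tends to a matrix with diagonal $1/2$ and off-diagonal $-\sqrt3/4$. Hence $\theta\to(2-\sqrt3)/4\approx0.067$. If alternate periods are hidden, $\theta\to1/2$. For small $\sigma$ and large $N_e$, halving $\mathfrak R_N$ takes 16 times as many units in the second design and about $10^9$ times as many in the first.

## 4. Counterfactual Recovery and Inference

### 4.1. A Transfer Bound from Observed to Missing Entries

The next bound applies to any model of the core, however it was trained.

**Proposition 4.1 (Observed-to-missing transfer).** Under Assumption 2.1, let $g,g'\le K\phi$ be densities, and let $d=\|\sqrt{q_g}-\sqrt{q_{g'}}\|_2$ be the Hellinger distance between the induced laws of $x_{\mathcal C}$. Then
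$$\ell(P_g,\Pi_{v_{g'}})\le C\,d^{\theta_*}\log^{r/4}(e+1/d).$$

### 4.2. Unknown Loadings and Noise

For a pilot estimate $(\widehat A,\widehat\Psi)$, define
$$\epsilon=\sigma^{-1}\min_{O^\top O=I_r}\|\widehat A-AO\|_F+\|\Psi^{-1/2}\widehat\Psi\Psi^{-1/2}-I\|_F.$$
Treating pilot error as misfit of the observed law would cost $\epsilon^{\theta_*}$. The actual cost is linear.

**Theorem 4.2 (Pilot errors are not amplified).** Suppose Assumptions 2.1 and 2.2 hold and the pilot is independent of the treated sample. There is a generator, depending on $(A,\Psi)$ only through the pilot, with
$$\mathbb E\,\ell(P_g,\widehat\Pi)=\widetilde{\mathcal O}\{\mathfrak R_N+\mathbb E\min(1,\epsilon)\}.$$

Say that the mask *leaves slabs* if, for each mode $d$, the set $\mathcal C$ contains a product set $\mathcal S_d=I_{d1}\times\cdots\times I_{dD}$ with the following properties:

- $I_{dd}=[p_d]$ and $|\mathcal S_d|\ge\max(p/\kappa,2r)$;
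- for each $j$, the rows $I_{dj}$ of $A_j$ have smallest singular value at least $1/\kappa$.

A rectangular block in a matrix qualifies when a fixed fraction of the rows and of the columns lie outside it and their loadings are well conditioned.

**Theorem 4.3 (Unknown Tucker loadings).** Suppose Assumptions 2.1 and 2.2 hold in the Tucker model with $p\ge2r$ and $\Psi=s^2\sigma^2I$, where $A_1,\dots,A_D$ and $s$ are unknown.

(a) Suppose we also have $n\ge C\sigma^4p\log n$ independent complete tensors from (2.1), whose core density is at most $K\phi$ and otherwise unrelated to $g$. Then some generator has risk
$$\widetilde{\mathcal O}\big(\mathfrak R_N+\sqrt{p_{\max}/n}\big).$$

(b) If the mask leaves slabs and $N\ge C\sigma^4p\log N$, risk $\widetilde{\mathcal O}(\mathfrak R_N+\sqrt{p_{\max}/N})$ is attainable with no complete tensor.

(c) Let the mask hide whole slices: $\mathcal T=\mathcal T_1\times[p_2]\times\cdots\times[p_D]$ with $\max(C,p_{\max}/\kappa)\le|\mathcal T_1|\le p_1-r_1$. Let $s=1$, and let the loadings range over those with a given share $\theta\in[1/\kappa,1-1/\kappa]$. Then the minimax risk in the setting of (a) is
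$$\widetilde\Theta\big(\mathfrak R_N+\min\{1,\sqrt{p_{\max}/n}\}\big).$$

Since $\sigma^4p=p^{1-2\beta}$, the sample-size conditions in (a) and (b) hold for all large samples when $\beta\ge1/2$.

### 4.3. Weighted Summaries and Prediction Intervals

Let $U_w=w^\top x_{\mathcal T}$ with $|w|=1$. The vector $(x_{\mathcal C},U_w)$ again satisfies (2.1) and Assumption 2.1. Its matrix $V_{\mathcal C}$ is unchanged, and $V$ becomes $V_w=(V_{\mathcal C}^{-1}+b_wb_w^\top/\tau_w^2)^{-1}$, where
$$\tau_w^2=\operatorname{Var}(w^\top e_{\mathcal T}\mid e_{\mathcal C}),\qquad b_w=(A_{\mathcal T}-\Psi_{\mathcal{TC}}\Psi_{\mathcal{CC}}^{-1}A_{\mathcal C})^\top w.$$
Its information share is
$$\theta_w=\frac{\tau_w^2}{\tau_w^2+b_w^\top V_{\mathcal C}b_w},$$
the idiosyncratic share of the classical prediction variance. Let $\mathfrak R_{N,w}\le\mathfrak R_N$ be the rate obtained by using $V_w$ in (3.1).

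**Corollary 4.4 (Target-attainment probabilities).** Suppose Assumptions 2.1 and 2.2 hold with $A,\Psi$ known, and let $F(t\mid x_{\mathcal C})=P_g(U_w\le t\mid x_{\mathcal C})$. If $\theta_w\le1-1/\kappa$, then
$$\inf_{\widehat F}\sup_{g\in\mathcal G_\gamma}\mathbb E\sup_t|\widehat F(t\mid x_{\mathcal C})-F(t\mid x_{\mathcal C})|=\widetilde\Theta(\mathfrak R_{N,w}).$$
For any $\theta_w$, the central $(1-\alpha)$ interval $\widehat I$ of the generator built for $(x_{\mathcal C},U_w)$ satisfies
$$\mathbb E\big|P_g\{U_w\in\widehat I\mid x_{\mathcal C},\text{training data}\}-(1-\alpha)\big|=\widetilde{\mathcal O}(\mathfrak R_{N,w}).$$

### 4.4. Unrestricted Assignment

Now let $(x_i,a_i)$, $i\le2N$, be i.i.d. draws from the whole population. Suppose $x_i$ follows (2.1) with core density in $\mathcal G_\gamma$. The treatment indicator $a_i$ may depend on $(f_i,e_i)$ in any way. We observe $x_{i,\mathcal C}$ and $a_i$ for every unit, and $x_{i,\mathcal T}$ when $a_i=0$.

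**Corollary 4.5 (Selection on shocks).** Under Assumption 2.1, train $\widehat\Pi$ on $x_{1,\mathcal C},\dots,x_{N,\mathcal C}$. For a Borel set $E\subset\mathbb R^p$, put
$$\widehat m(E)=\frac1N\sum_{i>N}\Big[\widehat\Pi\{(x_{i,\mathcal C},x_{\mathcal T})\in E\mid x_{i,\mathcal C}\}-\mathbf 1\{x_i\in E,\ a_i=0\}\Big].$$
Then $\mathbb E|\widehat m(E)-\mathbb P(x\in E,\ a=1)|\le\widetilde{\mathcal O}(\mathfrak R_N)+N^{-1/2}$.

With estimated parameters, the upper bounds in both corollaries acquire the pilot term of Theorem 4.2.

## 5. Conclusion

Under selection on latent factors, the conditional distribution of missing control outcomes can be learned from masked tensors at a polynomial rate. The mask and the factor strength fix the exponent. The observed information share can be computed from the loadings before treatment begins, so it can guide the choice of design.

The analysis has limits. It uses Gaussian noise, a fixed core dimension, and known $\sigma$, $\gamma$, and envelope scale. Logarithmic factors are not optimized, and their powers grow with $r$. Theorem 4.2 accepts any pilot for a general noise covariance, but we construct one only for isotropic noise. The exponents for non-Gaussian noise and for Kullback–Leibler loss are not determined here.

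# Appendix: Technical Proofs

## EC.1. Proof of Lemma 2.3

The vectors $Z-f$ and $W$ are uncorrelated linear functions of $e$, with covariances $V$ and $\Psi-AVA^\top$. Hence $P_g=P[v_g]$.

Write $Y=Bx_{\mathcal C}$, so that $BA_{\mathcal C}=I$. Then $\zeta=BW_{\mathcal C}$ and $W_\circ=(I-A_{\mathcal C}B)W_{\mathcal C}$. Since $\operatorname{Cov}(W_{\mathcal C})B^\top=A_{\mathcal C}(V_{\mathcal C}-V)$, we get $\operatorname{Cov}(\zeta)=V_{\mathcal C}-V$ and $\operatorname{Cov}(W_\circ,\zeta)=0$. Thus $Z$, $\zeta$, and $W_\circ$ are independent under every $P[v]$. The vector $x_{\mathcal C}$ is equivalent to $(Y,W_\circ)$, so $Y$ is sufficient. By Bayes' rule, $\Pi_v$ is the conditional law of $x_{\mathcal T}$ under $P[v]$.

If $\widehat v_+=0$ almost everywhere, the first bound is trivial. Otherwise let $\bar v=\widehat v_+/\int\widehat v_+$. By (2.2), the loss is at most $2\,\mathrm{TV}(P[v],P[\bar v])\le\|v-\bar v\|_1\le2\|\widehat v-v\|_1$.

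For the second bound, take densities of $(Z,\zeta)$ with respect to $dz\otimes\mathcal N(0,V_{\mathcal C}-V)$. Under $P[v]$ the density is $v(z)$. Under $P[v]_{\mathcal C}\otimes\Pi_1$ it is $\mathbb E_{\zeta'}v(z+\zeta-\zeta')$, where $\zeta'$ is an independent copy of $\zeta$. The law of $x$ given $(Z,\zeta)$ is the same in both cases. The loss is therefore at most $\frac12\mathbb E\|v(\cdot+\zeta-\zeta')-v\|_1\le C\sigma^\gamma$. ∎

## EC.2. Proofs of Propositions 3.1 and 3.2

An eigenvalue $b$ of $V_{\mathcal C}$ corresponds to eigenvalues $\rho$ of $R$, $\varsigma=(1-\rho^2)/2$ of $S$, and $\varsigma(1+\rho^2)$ of $J^2$. They satisfy
$$1+b=\frac{1+\rho^2}{2\rho},\qquad \varsigma+b=\frac{(1-\rho)(1+\rho^2)}{2\rho}. \tag{EC.1}$$
By (2.3), $\rho\ge c$ and $\log(1/\rho)\asymp\sigma$, and the eigenvalues of $S$ and $J^2$ are of order $\sigma$.

*Proof of Proposition 3.1.* For $t\in[0,1]$, the matrix $M(tV_{\mathcal C})$ has eigenvalues $m(tb)$, where $m(u)=(\varsigma-u\rho^2)/(\varsigma+u)$. We have $m(0)=1$, and (EC.1) gives $m(b)=\rho$. The ordering of $M(U)$ follows because matrix inversion reverses order.

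On $[0,b]$,
$$(\log m)''(u)=(\varsigma+u)^{-2}\{1-\rho^4/m(u)^2\}\ge0.$$
Hence $m(\theta b)\le\rho^\theta$, and $M(V)\preceq M(\theta V_{\mathcal C})\preceq R^\theta$. This proves $\theta_*\ge\theta$.

Concavity gives $M(V)\preceq R^{\theta_*}\preceq I-\theta_*(I-R)$, that is, $I-M(V)\succeq\theta_*\{I-M(V_{\mathcal C})\}$. For $U\succ0$,
$$I-M(U)=JS^{-1}(S^{-1}+U^{-1})^{-1}S^{-1}J.$$
Therefore $\theta_*(S^{-1}+V^{-1})\preceq S^{-1}+V_{\mathcal C}^{-1}$. Evaluate both sides at a vector $u\neq0$ with $u^\top V_{\mathcal C}^{-1}u=\theta u^\top V^{-1}u$. Since $u^\top S^{-1}u\le C\sigma\,u^\top V^{-1}u$, we obtain $\theta_*\le(\theta+C\sigma)/(1+C\sigma)$.

In the isotropic case, $V=\sigma^2I$. The condition $m(\sigma^2)\le\rho^t$ reads
$$\sigma^2\ge\frac{(1-\rho^2)(1-\rho^t)}{2(\rho^t+\rho^2)}.$$
The right side decreases in $\rho$, so the binding eigenvalue is the largest one, $b=\sigma^2/\theta$. Solving for $t$ gives the formula. ∎

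*Proof of Proposition 3.2.* Put $S_U=S+U$ and $\Delta=J^2R^{-2}$. Since $M(U)\succ0$, we have $\Delta\succ S_U$, and
$$\Lambda_U^\top\Lambda_U=(S_U-S_U\Delta^{-1}S_U)^{-1}=S_U^{-1}+(\Delta-S_U)^{-1}.$$
Thus $Q_U=S_U^{-1}-(\Delta-S_U)^{-1}$. This matrix decreases in $U$ and is at most $\Lambda_U^\top\Lambda_U$. Direct calculation with (EC.1) gives $\Delta-S=SR^{-2}$ and $\Delta-S_{V_{\mathcal C}}=S_{V_{\mathcal C}}R^{-1}$. Hence $Q_0=2I$ and $Q_{V_{\mathcal C}}=(I+V_{\mathcal C})^{-1}$. In particular $Q_U\succeq cI$, so Cauchy–Schwarz yields $\|T_UF\|_1\le C\|F\|_2$.

The exponent in $T_U\Xi_{M(U)^{1/2}z}(y)$ is
$$-\tfrac12y^\top S_U^{-1}y+z^\top JS_U^{-1}y-\tfrac12z^\top M(U)z=-\tfrac12(y-Jz)^\top S_U^{-1}(y-Jz)+\tfrac12|Rz|^2.$$
Collecting determinants gives
$$T_U\Xi_{M(U)^{1/2}z}=(2\pi)^{r/4}(\det J)^{1/2}e^{|Rz|^2/2}\,\phi_{S+U}(\cdot-Jz).$$
The prefactor does not depend on $U$, so (3.2) holds for $F=\Xi_z$. These functions span a dense subspace of $L^2$, and both sides of (3.2) are bounded maps from $L^2$ to $L^1$. This proves (3.2).

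Taking $U=V_{\mathcal C}$ gives the first part of (3.3). For the second, let
$$B_*=M(V)^{1/2}R^{-\theta_*/2}.$$
By (3.1), $\|B_*\|\le1$. Therefore $\|\Gamma\{M(V)^{1/2}\}F\|_2=\|\Gamma(B_*)\Gamma(R^{\theta_*/2})F\|_2\le\|\Gamma(R^{\theta_*/2})F\|_2$. ∎

## EC.3. Proof of Theorem 3.3: Upper Bound

Cases (a) and (b) below use only (2.3), $g\in\mathcal G_\gamma$, and $Y_i\sim g*\phi_{V_{\mathcal C}}$.

*Step 1: truncation.* Write $\mu_k(\nu)=\int\chi_k(\nu*\phi_{V_{\mathcal C}})$ and $q_0=\phi_{I+V_{\mathcal C}}$. Orthonormality and Parseval's identity give
$$\int\chi_k^2q_0=c_*,\qquad\sum_k\mu_k(\nu)^2=c_*\int\frac{(\nu*\phi_{V_{\mathcal C}})^2}{q_0}, \tag{EC.2}$$
where $c_*=(\det R)^{-1/2}q_0(0)\asymp1$.

Let $|\nu|\le K\phi$ and $0<\delta\le1/2$. Split $\nu$ at radius $C\sqrt{\log(1/\delta)}$, and call the outer part $\nu'$. The map $T_0$ is a unitary dilation followed by multiplication by $e^{-|y|^2/2}$. Hence
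$$\nu=T_0F+\nu',\qquad\|F\|_2^2\le C\log^{r/2}(1/\delta),\qquad\|\nu'\|_1\le\delta,\qquad\sum_k\mu_k(\nu')^2\le C\delta. \tag{EC.3}$$
The last bound follows from (EC.2) and $|\nu'*\phi_{V_{\mathcal C}}|\le Kq_0$.

*Step 2: case (a).* Here $\mathfrak R_N=\widetilde\Theta(N^{-\theta_*/2})$. Apply (EC.3) with $\nu=g$ and $\delta=1/N$. The estimator is $(T_0\widehat F)*\phi_V$, where $\widehat F_k=\rho^{-k/2}N^{-1}\sum_i\chi_k(Y_i)$ if $\rho^k\ge1/N$, and $\widehat F_k=0$ otherwise.

At most $(CL/\sigma)^r\le CL^{2r}$ indices are retained. For each of them, (3.3), (EC.2), and $q_g\le Kq_0$ give
$$\mathbb E(\widehat F_k-F_k)^2\le\rho^{-k}\{C/N+\mu_k(\nu')^2\}.$$
Consequently,
$$\mathbb E\sum_k\rho^{\theta_*k}(\widehat F_k-F_k)^2\le N^{1-\theta_*}\,\frac{CL^{2r}}N+N^{-\theta_*}\|F\|_2^2\le CL^{2r}N^{-\theta_*}.$$
By (3.3) and $\|\nu'\|_1\le1/N$, we get $\mathbb E\|\widehat v-v_g\|_1\le CL^rN^{-\theta_*/2}$.

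*Step 3: case (b).* The bias is $v_g-\mathbb E\widehat v=g*h_0$, where $h_0$ has Fourier transform $(1-\varpi)e^{-\omega^\top V\omega/2}$. Differentiate both Fourier transforms with respect to $\sigma\omega$, and use $V\succeq\theta V_{\mathcal C}$. Derivatives of order at most $r+2$ are bounded by $C(1+\sigma|\omega|)^{r+2}$ times

- $N_e^{(1-\theta)/2}\,\mathbf 1\{\omega^\top V_{\mathcal C}\omega\le\log N_e+2\}$, for $h$;
- $e^{-\theta\omega^\top V_{\mathcal C}\omega/2}\,\mathbf 1\{\omega^\top V_{\mathcal C}\omega\ge\log N_e\}$, for $h_0$.

Since $\theta\ge c$ and $\log N_e\le L$, integration by parts yields
$$|h(u)|\le\frac{CL^C\sigma^{-r}N_e^{(1-\theta)/2}}{(1+|u|/\sigma)^{r+2}},\qquad|h_0(u)|\le\frac{CL^C\sigma^{-r}N_e^{-\theta/2}}{(1+|u|/\sigma)^{r+2}}.$$
Because $\int h_0=0$,
$$\|g*h_0\|_1\le K\int|u|^\gamma|h_0(u)|\,du\le CL^C\sigma^\gamma N_e^{-\theta/2}.$$
For the stochastic term, use Cauchy–Schwarz with the weight $(1+|z|)^{r+1}$ and the bounded moments of $q_g$:
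$$\mathbb E\|\widehat v-\mathbb E\widehat v\|_1\le\int\Big(\frac{h^2*q_g}N\Big)^{1/2}\le C\Big\{\frac1N\int(1+|u|)^{r+1}h(u)^2du\Big\}^{1/2}\le\frac{CL^CN_e^{(1-\theta)/2}}{(N\sigma^r)^{1/2}}.$$
The last expression equals $CL^C\sigma^\gamma N_e^{-\theta/2}$. Finally, $\theta_*-\theta\le C\sigma\le C/L$, so $N_e^{-\theta/2}\le CN_e^{-\theta_*/2}$.

Lemma 2.3 converts Steps 2 and 3 into bounds on the loss. It also covers case (c), where $\mathfrak R_N\asymp\sigma^\gamma$. ∎

## EC.4. Proof of Theorem 3.3: Lower Bound

The minimax risk is nonincreasing in $N$, so we may assume that $N$ exceeds a large constant. We use the two-point, Assouad, and Fano arguments of Tsybakov (2009, Chapter 2).

*Step 1: reduction.* Given a generator $\Pi$, let $\widetilde v$ be the law of $Z$ under $(P_\phi)_{\mathcal C}\otimes\Pi$. This is an estimator of $v_g$. The triangle inequality and data processing give
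$$\ell(P_g,\Pi)\ge\mathrm{TV}(v_g,\widetilde v)-\mathrm{TV}(q_g,q_0). \tag{EC.4}$$
By sufficiency, distances between data laws can be computed from $q_g^{\otimes N}$.

*Step 2: the case $\sigma>1/L$.* Proposition 3.1 gives $\theta_*\le1-c$. Maximality in (3.1) then forces $\|B_*\|=1$. Choose unit vectors $u,u'$ with $B_*^\top u'=u$, and put
$$m=\frac{L}{\sum_ju_j^2\log(1/\rho_j)}\in[cL,CL^2].$$
Let $k_j=\lfloor mu_j^2\rfloor$. If $\sum_jk_j$ is even, add one to a coordinate with $u_j^2\ge1/r$. Then $\nu_k$ is an odd function and $\rho^k\asymp1/N$.

We first show that this component is large in the target. Let $G=\Gamma(B_*)\psi_k$. By (3.2), $\nu_k*\phi_V=\rho^{\theta_*k/2}T_VG$. Since $Q_V\preceq\Lambda_V^\top\Lambda_V$ and $\|\Lambda_V\|\le C/\sigma$, a change of variables gives
$$\|T_VG\|_1\ge c\sigma^{r/2}\int|G|\phi^{1/2}.$$
For real $z$ we have $\int G\,\Xi_z=(B_*^\top z)^k/\sqrt{k!}$. Both sides are entire, so the identity holds for complex $z$. At $z=i\sqrt m\,u'$ we have $|\Xi_z|=e^{m/2}\phi^{1/2}$, and therefore
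$$\Big(\int|G|\phi^{1/2}\Big)^2\ge\prod_{j=1}^re^{-mu_j^2}\frac{(mu_j^2)^{k_j}}{k_j!}\ge cm^{-r/2}.$$
The last step applies Stirling's formula to Poisson probabilities at, or next to, their modes. Thus
$$\|\nu_k*\phi_V\|_1\ge cL^{-C}N^{-\theta_*/2}. \tag{EC.5}$$

Hermite functions satisfy $\|\psi_k\|_\infty\le1$ (Cramér's inequality) and $\|\nabla\psi_k\|_2^2=(2\sum_jk_j+r)/4$. It follows that $|\nu_k|\le CL^C\phi$ and $\|\nabla\nu_k\|_1\le CL^C$. Take $\eta=L^{-C_1}$ with $C_1$ large, and set
$$g_\pm=\phi\pm\eta\nu_k.$$
These are densities between $\phi/2$ and $3\phi/2$. Translation by $y$ changes them by at most $\min(2,2|y|)$ in $L^1$, so they lie in $\mathcal G_\gamma$.

By (3.3) and (EC.2), $\chi^2(q_{g_\pm}\|q_0)\le C\eta^2/N$. Hence the two $N$-sample laws are within $1/2$ in total variation, and $\mathrm{TV}(q_{g_\pm},q_0)\le C\eta N^{-1/2}$. The two-point bound, (EC.4), and (EC.5) give a risk of at least
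$$c\eta L^{-C}N^{-\theta_*/2}-C\eta N^{-1/2}.$$
The first term dominates because $\theta_*\le1-c$.

*Step 3: the case $\sigma\le1/L$.* Put
$$\tau=\sigma\sqrt L,\qquad\eta=\sigma^\gamma/L,\qquad N'=L^r(1+N_e).$$
Choose $\omega$ with $\omega^\top V_{\mathcal C}\omega=\log N'$ and $\omega^\top V\omega=\theta\log N'$. Pack the unit cube with order $\tau^{-r}$ disjoint balls $\mathcal B_j$ of radius $\tau$ and centers $y_j$. For signs $\xi_j=\pm1$, define
$$g_\xi=\phi+\sum_j\xi_j\,b(\cdot-y_j),\qquad b(y)=\eta\,e^{-|y|^2/(2\tau^2)}\sin(\omega^\top y).$$

The function $b$ is odd, and $\sum_j|b(\cdot-y_j)|\le C\eta\phi\le\phi/2$. The perturbation has $L^1$ norm at most $C\eta$, and its gradient has $L^1$ norm at most $C\eta\sqrt L/\sigma$. Translation by $y$ therefore changes it by at most $C\eta(\sqrt L|y|/\sigma)^\gamma\le|y|^\gamma$. For $|y|\le1$, translation changes $\phi$ by at most $|y|\le|y|^\gamma$, and for $|y|>1$ the trivial bound 2 suffices. Hence $g_\xi\in\mathcal G_\gamma$.

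Gaussian conjugacy gives, with $\widetilde U=(U^{-1}+\tau^{-2}I)^{-1}$,
$$(b*\phi_U)(y)=\eta(2\pi\tau^2)^{r/2}\phi_{\tau^2I+U}(y)\,e^{-\omega^\top\widetilde U\omega/2}\sin\{\omega^\top(I+U/\tau^2)^{-1}y\}.$$
For $U\in\{V,V_{\mathcal C}\}$ we have $0\preceq U-\widetilde U\preceq(C/L)U$. Replacing $\widetilde U$ by $U$ thus changes the exponential by a bounded factor. Also $\tau|\omega|\ge c\sqrt L$, so the absolute value of the sine has average at least $c$ on $\{|y|\le\tau\}$. Therefore, if $\xi$ and $\xi'$ differ only in coordinate $j$,
$$\int_{\mathcal B_j}|v_{g_\xi}-v_{g_{\xi'}}|\ge c\eta\tau^rN'^{-\theta/2},\qquad N\chi^2(q_{g_\xi}\|q_{g_{\xi'}})\le\frac{CN\eta^2\tau^r}{N'}\le\frac C{L^2}.$$
The second bound uses $q_{g_{\xi'}}\ge q_0/2$. Moreover, $\mathrm{TV}(q_{g_\xi},q_0)\le C\eta N'^{-1/2}$.

Assouad's argument over the disjoint balls, followed by (EC.4), gives a risk of at least
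$$c\eta N'^{-\theta/2}-C\eta N'^{-1/2}.$$
The first term dominates because $\theta\le1-1/\kappa$ and $N'\ge L^r$ is large. Since $\theta\le\theta_*$, the risk is at least $cL^{-C}\mathfrak R_N$. ∎

## EC.5. Proof of Proposition 4.1

We may assume $d>0$. Apply (EC.3) to $\nu=g-g'$ with $\delta=\min(d^2,1/2)$. Since $(\sqrt{q_g}+\sqrt{q_{g'}})^2\le4Kq_0$, identity (EC.2) gives $\sum_k\mu_k(\nu)^2\le Cd^2$. Hence $\sum_k\rho^kF_k^2\le Cd^2$. By Hölder's inequality,
$$\sum_k\rho^{\theta_*k}F_k^2\le(Cd^2)^{\theta_*}\|F\|_2^{2(1-\theta_*)}.$$
Combine this with (3.3), $\|\nu'\|_1\le d^2$, and Lemma 2.3. ∎

## EC.6. Proof of Theorem 4.2

The idea is to understate the noise slightly, so that the estimated core statistics follow an exactly specified model.

Condition on the pilot. The class $\mathcal G_\gamma$ and both exponents are rotation invariant, so take $O=I$. Let $\delta=c_1L^{-2}$ for a small constant $c_1$. If $\epsilon>c_1\delta$, the bound is trivial because the loss is at most one. Assume $\epsilon\le c_1\delta$.

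*Step 1: an exact model.* Form $\widehat V$, $\widehat V_{\mathcal C}$, and $\widehat Y=\widehat Bx_{\mathcal C}$ from the pilot. Then $\widehat Y=Hf+\mathcal N(0,U)$, where $H=\widehat BA_{\mathcal C}$ and $U=\widehat B\Psi_{\mathcal{CC}}\widehat B^\top$. Assumption 2.1 gives $\|\widehat B\|\le C$ and
$$\|H-I\|\le C\sigma\epsilon,\qquad\|U-\widehat V_{\mathcal C}\|+\|\widehat V_{\mathcal C}-V_{\mathcal C}\|+\|\widehat V-V\|\le C\sigma^2\epsilon.$$
Set $V'=\widehat V-\delta\sigma^2I$ and $V_{\mathcal C}'=\widehat V_{\mathcal C}-\delta\sigma^2I$. Then $0\preceq U-V'_{\mathcal C}\preceq2\delta\sigma^2I$. Let $g'$ be the density of $Hf+\mathcal N(0,U-V'_{\mathcal C})$. We have exactly
$$\widehat Y\sim g'*\phi_{V'_{\mathcal C}}.$$
Moreover, $g'\le C\phi_{(1+3\delta)I}$ and $\|g'(\cdot+u)-g'\|_1\le C|u|^\gamma$.

After dividing $\widehat Y$ by $\sqrt{1+3\delta}$, we are in the setting of Section EC.3 with a larger constant $K$. The covariance pair is within $C\delta\sigma^2$ of $(V,V_{\mathcal C})$. Apply the estimator of Section 3.3 and undo the scaling to estimate $v'=g'*\phi_{V'}$. Let $\widehat\Pi$ be the resulting generator, built from $(\widehat A,\widehat\Psi)$.

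*Step 2: stability of the exponents.* The share of the perturbed pair is at least $\theta-C\delta$, which suffices in case (b).

For case (a), use $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|/\lambda_{\min}(X)^{1/2}$ for positive definite matrices. It shows that $R$, $S$, $J^2$, and $S+V$ change by $O(\delta\sigma)$, and that $J$ changes by $O(\delta\sqrt\sigma)$. Hence $M(V)$ changes by $O(\delta)$. Mark the perturbed matrices with bars. Operator monotonicity of $X\mapsto X^{\theta_*}$ and the bounds $cI\preceq\bar R\preceq e^{-c\sigma}I$ give
$$\bar M\preceq(1+C\delta)R^{\theta_*}\preceq(1+C\delta)^2\bar R^{\theta_*}\preceq\bar R^{\,\theta_*-C'\delta/\sigma}.$$
The exponent drops by at most $C/L$, which costs a constant factor.

Let $P'$ be the law $P[v']$ built from the pilot. In all three cases, Section EC.3 and Lemma 2.3 now give $\mathbb E\,\ell(P',\widehat\Pi)=\widetilde{\mathcal O}(\mathfrak R_N)$.

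*Step 3: comparison with the truth.* The law $P'$ is the mixture over $f\sim g$ of
$$\mathcal N\{\widehat AHf,\ \widehat\Psi+\widehat A(U-\widehat V_{\mathcal C})\widehat A^\top\}.$$
After whitening by $\Psi^{-1/2}$, its mean differs from that of $\mathcal N(Af,\Psi)$ by at most $C\epsilon|f|$. Its covariance differs by at most $C\epsilon$ in Frobenius norm. The Gaussian relative entropy formula and Pinsker's inequality give $\mathrm{TV}(P_g,P')\le C\epsilon$. Apply (2.2) and average over the pilot. ∎

## EC.7. Proof of Theorem 4.3

*Parts (a) and (b).* In (a), take every slab to be the full index set. In (b), reserve half of the treated tensors for the pilot and call their number $n$. By Theorem 4.2, it suffices to show
$$\mathbb E\min(1,\epsilon)\le C\sqrt{(p_{\max}+\log n)/n}.$$
We may assume that the right side is small. We use a two-step spectral estimator in the manner of Zhang and Xia (2018), with the pilot sample split into three folds.

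A core density bounded by $K\phi$ has $cI\preceq\mathbb Eff^\top\preceq CI$ and bounded fourth moments. By Chebyshev's inequality, with probability $1-C/n$ the eigenvalues of $\sum_if_if_i^\top$ lie in $[cn,Cn]$ on each fold.

Consider a $p_d\times m$ matrix $A_d\mathbf W+s\sigma\mathbf Z$, where $\mathbf Z$ is standard Gaussian and independent of $\mathbf W$, and $cnI\preceq\mathbf W\mathbf W^\top\preceq CnI$. Put $t=p_d+\log n$. Gaussian matrix concentration (Vershynin 2018, Chapter 4) gives, with probability $1-C/n$,
$$\|\mathbf Z\mathbf W^\top\|\le C\sqrt{nt},\qquad\|\mathbf Z\mathbf Z^\top-mI\|\le C(\sqrt{mt}+t).$$
By the Davis–Kahan theorem, the leading $r_d$ left singular vectors estimate $A_d$, up to rotation, with error at most
$$C\sigma\sqrt{t/n}+C\sigma^2(\sqrt{mt}+t)/n. \tag{EC.6}$$

On the first fold, concatenate the mode-$d$ unfoldings of the slabs $\mathcal S_d$. The slab condition gives the required bounds on $\mathbf W\mathbf W^\top$, and $m\le np/p_d$. Since $n\ge C\sigma^4p\log n$, the error (EC.6) is below $1/(4\kappa)$.

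On the second fold, compress each mode $j\ne d$ of $\mathcal S_d$ with an orthonormal basis for the column space of rows $I_{dj}$ of the first-stage estimate. The compressed loadings have singular values at least $1/(2\kappa)$, the noise remains isotropic Gaussian, and now $m\le nr$. The error (EC.6) becomes $C\sigma\sqrt{t/n}$. Let $\widehat A$ be the Kronecker product of these estimates. Then
$$\epsilon_A:=\sigma^{-1}\min_O\|\widehat A-AO\|_F\le C\sqrt{(p_{\max}+\log n)/n}.$$

On the third fold, regress each $x_{\mathcal S_1}$ on the corresponding rows of $\widehat A$. Let $\widehat s^2\sigma^2$ be the residual mean square. Given the cores, the residual sum of squares divided by $s^2\sigma^2$ is noncentral chi-square with order $np$ degrees of freedom. Its expected noncentrality is at most $Cn\epsilon_A^2$. Hence
$$\sqrt p\,\mathbb E|\widehat s^2/s^2-1|\le C(n^{-1/2}+\epsilon_A^2).$$
This proves the bound on $\epsilon$.

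*Part (c).* Theorem 3.3 gives the lower bound $\mathfrak R_N$, because complete tensors with core density $\phi$ carry no information on $g$.

For the second term, give all cores the density $\phi$. Let the observed and hidden rows of $A_1$ be $\sqrt\theta\,O_1$ and $\sqrt{1-\theta}\,O_2$, where $O_1$ and $O_2$ have orthonormal columns. Put $d'=|\mathcal T_1|-r_1\asymp p_{\max}$ and $t=c_2\sigma\min(1,\sqrt{d'/n})$. Replace the first column $o$ of $O_2$ by $\sqrt{1-t^2}\,o+t\xi$. Here $\xi$ ranges over a $1/2$-separated set of at least $e^{cd'}$ unit vectors orthogonal to the columns of $O_2$.

All these models have the same law of $x_{\mathcal C}$. By data processing, the relative entropy between the complete samples of any two is at most $n\|A-A'\|_F^2/(2\sigma^2)\le Cc_2^2d'$.

Given $x_{\mathcal C}$, the vector $x_{\mathcal T}$ is Gaussian with covariance at most $C\sigma^2I$ and mean $A_{\mathcal T}\bar f$, where $\bar f=\mathbb E(f\mid x_{\mathcal C})\sim\mathcal N\{0,(I+V_{\mathcal C})^{-1}\}$. Testing with a half-space gives
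$$\mathrm{TV}(P,P')\ge c\,\mathbb E\min\{1,|(A_{\mathcal T}-A'_{\mathcal T})\bar f|/\sigma\}\ge ct/\sigma.$$
Since the observed marginals agree, $\ell(P,\Pi)+\ell(P',\Pi)\ge\mathrm{TV}(P,P')$ for every $\Pi$. For small $c_2$, Fano's inequality gives a risk of at least $c\min(1,\sqrt{p_{\max}/n})$. ∎

## EC.8. Proofs of Corollaries 4.4 and 4.5

*Corollary 4.4.* Apply Theorem 3.3 to $(x_{\mathcal C},U_w)$. The generated law is continuous, and total variation bounds the error in the probability of every interval. This proves both upper bounds.

For the lower bound, we convert any $\widehat F$, taken to lie in $[0,1]$, into a generator. Let $\lambda=C_2\log(N/\sigma)$ and $h(t)=(\lambda/\sigma)h_1(\lambda t/\sigma)$, where $h_1$ is a real Schwartz function whose Fourier transform equals one on $[-1,1]$. The true conditional density $F'$ is a location mixture of normals with variance $\tau_w^2\ge c\sigma^2$. Fourier inversion therefore gives
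$$\|F'-h'*F\|_\infty\le C\sigma^{-1}e^{-c\lambda^2}.$$
Let $I_0$ be the interval of radius $\lambda\sigma$ around $w^\top A_{\mathcal T}Y$. The variable $U_w-w^\top A_{\mathcal T}Y$ is centered normal with variance at most $C\sigma^2$. Since $\|h'\|_1\le C\lambda/\sigma$,
$$\mathbb E\|(h'*\widehat F)\mathbf 1_{I_0}-F'\|_1\le C\lambda^2\,\mathbb E\|\widehat F-F\|_\infty+C\lambda e^{-c\lambda^2}.$$
Normalizing the positive part of $(h'*\widehat F)\mathbf 1_{I_0}$ gives a generator whose risk is at most the left side. We have $\mathfrak R_{N,w}\ge\sigma/\sqrt{1+N}$, so the last term is negligible for large $C_2$. The lower bound in Theorem 3.3 completes the proof. ∎

*Corollary 4.5.* The pooled sample is unselected, so Theorem 3.3 applies to the population law $P$. Given the first half of the sample, the summands of $\widehat m(E)$ are i.i.d. and lie in $[-1,1]$. Their mean is
$$(P_{\mathcal C}\otimes\widehat\Pi)(E)-\mathbb P(x\in E,\ a=0).$$
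This differs from $\mathbb P(x\in E,\ a=1)$ by at most $\ell(P,\widehat\Pi)$. The standard deviation of their average is at most $N^{-1/2}$. ∎
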